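\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\rms}{\operatorname{rms}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Optimal Adversarial Perturbations in Random Convolutional Networks:\\ ReLU, Arbitrary Widths and Polynomial Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Daniely and Mehalel \cite{DM} proved that one gradient step of length $O(\|x\|/\sqrt{N})$ changes the label that a random convolutional network gives to an input $x\in\R^N$ with entries of order one. Their theorem needs a smooth activation, constant depth, essentially non-increasing widths and at least logarithmically many input channels, and they conjectured that it extends to ReLU. We prove the ReLU statement under a mild non-degeneracy condition on the input. For filters of up to a small polynomial size we allow arbitrary widths, for ReLU and for smooth activations, over any finite group. We also show that the gradient step is asymptotically as short as any adversarial perturbation. Finally, for ReLU we allow the depth to be a small power of the number of pixels, with a bound on the step that does not depend on the depth. For wide ReLU networks the required length, divided by $\|x\|/\sqrt N$, converges in law to the absolute value of a standard Gaussian.
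\end{abstract}

\section{Introduction}
A neural network that labels a picture $x$ correctly can often be fooled by a picture $\tilde x$ that a person cannot tell apart from $x$. Such an input is called an adversarial example. These inputs were discovered in \cite{SZS}, and it was soon observed in \cite{GSS} that one evaluation of the gradient tends to be enough to find them. The explanation offered there is that networks are close to linear near their inputs. Random networks are a natural setting in which to try to prove this.

\subsection{Background and related work}
For fully connected ReLU networks with constant depth and rapidly decreasing widths, the work \cite{DS} found adversarial examples at distance $\tilde O(\|x\|/\sqrt N)$ from an input $x\in\R^N$. A single gradient step was analyzed in \cite{BCGT} for two layers, and in \cite{BBC} for constant depth and a wide range of widths. The work \cite{MW} allows arbitrary diverging widths and general activations. The bound of \cite{BBC} on the perturbation is exponential in the depth. That paper also shows that networks whose depth is a large polynomial in $N$ can be nearly constant, and asks how the sensitivity depends on the depth.

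Less is known for convolutional networks (CNNs), where the same weights are used at every pixel. In the infinite-width limit, the work \cite{DKL} bounds the distance to the decision boundary from below by $\tilde\Omega(\|x\|/\sqrt N)$. The work \cite{Dan} proves by isoperimetry that adversarial examples exist. It puts no upper bound on the widths, and for odd activations none on the depth. It does not give an algorithm, and with $d_0$ input channels its bound on the distance is at best of order $\|x\|/d_0$.

The closest work, and the strongest result on small perturbations in CNNs that we know of, is \cite{DM}. There the pixels form a finite abelian group $G$, the activation is $C^2$, the depth is constant, and the channel counts satisfy $d_{\ell-1}\ge c_wd_\ell$ and $c_G\log|G|\le d_\ell\le |G|$ for universal constants $c_w,c_G$. The conclusion is that if $\|x\|_\infty\le1$, then with probability $0.95$ a gradient step of length $O(1)$ changes the label.

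\subsection{Our contribution}
Theorem~\ref{thm:main} contains the main theorem of \cite{DM}. Our results go beyond it in four ways.
\begin{enumerate}
\item \emph{ReLU.} We prove the extension to ReLU conjectured in \cite{DM}, for every input most of whose patches are not almost zero.
\item \emph{Widths.} If the filters have size at most a small power of $|G|$, the widths are arbitrary. For example, the input may have three channels, and layers of constant width may alternate with exponentially wide ones. With filters of any size, the width may grow by a small power of $|G|$ in each layer. The group need not be abelian.
\item \emph{Depth.} For ReLU networks with small receptive fields, the depth may be a small power of $|G|$, and the bound on the perturbation is independent of it.
\item \emph{Optimality.} At constant depth we determine the distance to the decision boundary up to a vanishing additive error, and show that the gradient step attains it. For wide ReLU networks we find its limit law.
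\end{enumerate}
Some restrictions remain. We do not treat networks that have both very large filters and very large jumps in width. For ReLU inputs with many almost-zero patches we do not analyze the plain gradient step, and we round the input first (Corollary~\ref{cor:all}). Our large parameter is $|G|$, so the results do not cover fully connected networks. The exponents are small and we have not optimized them.

\subsection{Paper organization}
Section~\ref{sec:prelim} sets up the model and the probabilistic tools. The results are stated in Section~\ref{sec:results}, and Section~\ref{sec:sketch} outlines the argument. Section~\ref{sec:norm} bounds the norm of one layer, and Section~\ref{sec:gradient} estimates the gradient. Section~\ref{sec:linear}, the main technical part, shows that the network is almost linear near the input. Section~\ref{sec:derive} completes the proofs.

\section{Preliminaries}\label{sec:prelim}
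For $v\in\R^m$, let $\|v\|$ be its Euclidean norm and let $\rms(v)=\|v\|/\sqrt m$. For a random variable $X$, let $\|X\|_{L^\nu}=(\E|X|^\nu)^{1/\nu}$. Logarithms are natural and $\sign(0)=1$.

\subsection{Architecture}
We use the model of \cite{DM}, over an arbitrary finite group $G$. Let $t\ge1$ be the depth, let $d_0,\dots,d_t\ge1$ be the widths (numbers of channels), and put $N_\ell=|G|d_\ell$. We identify $L^2(G,\R^{d_\ell})$ with $\R^{N_\ell}$. Layer $\ell\in[t]$ has a set $S_\ell\subset G$ of $n_\ell\ge1$ offsets, and matrices $W_{\ell,a}\in\R^{d_\ell\times d_{\ell-1}}$ for $a\in S_\ell$. Its linear part is
\[
(\Lambda_\ell v)(g)=\frac1{\sqrt{n_\ell}}\sum_{a\in S_\ell}W_{\ell,a}v(ag).
\]
On an input $f\in L^2(G,\R^{d_0})$, the network computes
\[
h^{(0)}=f,\qquad z^{(\ell)}=\Lambda_\ell h^{(\ell-1)},\qquad h^{(\ell)}=\sigma(z^{(\ell)}),\qquad H_b(f)=\ip{u}{h^{(t)}},
\]
where $u\in\R^{N_t}$. The label of $f$ is $\sign(H_b(f))$. The activation is of one of two kinds.
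\begin{itemize}
\item \emph{Smooth}, as in \cite{DM}: $\sigma$ is $C^2$, $\sigma(0)=0$, $|\sigma'|,|\sigma''|\le L$, and $\sigma'(z)^2+\sigma'(-z)^2\ge2c^2$ for all $z$. Here $L\ge1$ and $c>0$.
\item \emph{ReLU}: $\sigma(z)=\sqrt2\max(z,0)$, with $\sigma'(0):=0$, $L=\sqrt2$ and $c=1$. The factor $\sqrt2$ affects neither the labels nor the direction of the gradient.
\end{itemize}

Let $D_\ell$ be the diagonal matrix with diagonal $\sigma'(z^{(\ell)})$. For $0\le k\le\ell\le t$ put
\[
J_{\ell,k}=D_\ell\Lambda_\ell\cdots D_{k+1}\Lambda_{k+1},\qquad b^{(k)}=J_{t,k}^\top u,\qquad \nabla=b^{(0)},
\]
with $J_{k,k}=I$. Thus $\nabla$ is the gradient of $H_b$ at $f$, as computed by backpropagation. The \emph{gradient step of length $\lambda$} moves $f$ to $f-\lambda\,\sign(H_b(f))\nabla/\|\nabla\|$.

A \emph{site} is a pair $(\ell,g)$ of a layer and a group element. Its \emph{cone} is the set of sites $(k,x)$ with $0\le k\le \ell$ and $x\in S_{k+1}\cdots S_\ell\, g$. These are the sites that can affect it. The size of the \emph{receptive field} is $R=|S_1\cdots S_t|$. A cone has at most $R$ sites in each layer, and a site lies in the cones of at most $R$ sites of each layer.

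\subsection{Initialization of the network}
All weights are independent. The entries of $W_{\ell,a}$ are $\cN(0,1/d_{\ell-1})$ and those of $u$ are $\cN(0,1/N_t)$. Let $\cF_\ell$ be the $\sigma$-algebra generated by the first $\ell$ layers. Define the normalized \emph{patch} $P_{\ell,g}v=(n_\ell d_{\ell-1})^{-1/2}(v(ag))_{a\in S_\ell}$. Then
\begin{equation}\label{eq:patch}
(\Lambda_\ell v)(g)_j=\ip{\alpha_{\ell,j}}{P_{\ell,g}v},\qquad \|P_{\ell,g}v\|^2=\frac1{n_\ell}\sum_{a\in S_\ell}\rms(v(ag))^2,
\end{equation}
where the \emph{filters} $\alpha_{\ell,j}$ are independent standard Gaussian vectors. The average of $\|P_{\ell,g}v\|^2$ over $g$ is $\rms(v)^2$.

We write $s_{\ell,g}=\|P_{\ell,g}h^{(\ell-1)}\|$. Given $\cF_{\ell-1}$, the entries of $z^{(\ell)}(g)$ are independent $\cN(0,s_{\ell,g}^2)$. Note that $s_{1,g}$ is the root mean square of the entries of $f$ in the patch at $g$. We call $f$ \emph{$K$-regular} if $s_{1,g}\ge K/\sqrt{|G|}$ for all but a $1/K$ fraction of the elements $g\in G$.

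\subsection{Gaussian tools}
For a compact set $T\subset\R^m$ that contains $0$, put $|\alpha|_T=\sup_{v\in T}|\ip\alpha v|$. The \emph{Gaussian width} of $T$ is $\omega(T)=\E|\xi|_T$, where $\xi$ is a standard Gaussian vector. Every $v\in T$ has $\|v\|\le2\omega(T)$. We fix the exponent $q=200$ throughout the paper.

\begin{theorem}[Sudakov--Fernique; see \cite{Ver}, Section 7.2]\label{thm:SF}
Let $(X_v)$ and $(Y_v)$ be centered Gaussian processes with $\E(X_v-X_{v'})^2\le\E(Y_v-Y_{v'})^2$ for all $v,v'$. Then $\E\sup_vX_v\le\E\sup_vY_v$.
\end{theorem}

\begin{theorem}[Talagrand's comparison theorem]\label{thm:Tal}
Let $Z$ be a random vector such that $\ip Zv$ has subgaussian norm at most $\kappa\|v\|$ for every $v$. Then $\big\||Z|_T\big\|_{L^q}\le C\kappa\,\omega(T)$ for a universal constant $C$.
\end{theorem}
This form follows by integrating the bound $\Pr[|Z|_T>C\kappa(\omega(T)+\theta\operatorname{diam}T)]\le e^{-\theta^2}$ of \cite[Theorem 4.1]{LMPV}.

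Call a random variable a \emph{$d$-average} if it is the average of $d$ i.i.d.\ non-negative variables with mean $1$ and second moment at most $6$. An example is $\frac2d\sum_{j=1}^d\max(\xi_j,0)^2$.

\begin{lemma}\label{lem:elem}
\begin{enumerate}
\item Let $Y\neq0$ be a positive semidefinite quadratic form in a standard Gaussian vector. Then $\E Y^2\le3(\E Y)^2$, and $\Pr[Y\le\theta\,\E Y]\le\sqrt{e\theta}$ for all $\theta>0$.
\item A uniformly random set $I\subset[d]$ satisfies $\E[d/|I|;\,I\ne\emptyset]\le4$.
\item A $d$-average $\chi$ satisfies $\E(\chi-1)^2\le5/d$ and $\Pr[\chi<1/4]\le e^{-3d/64}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), normalize so that $Y=\sum_i\eta_i\xi_i^2$ with $\eta_i\ge0$ and $\sum_i\eta_i=1$. Then $\E Y^2=1+2\sum_i\eta_i^2\le3$. As in \cite{DM}, $\Pr[Y\le\theta]\le e^{\lambda\theta}\E e^{-\lambda Y}\le e^{\lambda\theta}(1+2\lambda)^{-1/2}$, and we take $\lambda=1/(2\theta)$. For (2), use $1/|I|\le2/(|I|+1)$ and $\E[1/(|I|+1)]\le2/(d+1)$. For (3), the variance bound is immediate. Each summand $X$ has $\E e^{-\lambda X}\le e^{-\lambda+3\lambda^2}$, and Markov's inequality with $\lambda=1/8$ gives the tail bound.
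\end{proof}

\section{Results}\label{sec:results}
If $H_b$ were affine, the distance from $f$ to the decision boundary would be
\[
\Delta^\star=|H_b(f)|/\|\nabla\|.
\]
Our first result says that this number is small, and that it is nearly the true distance.

\begin{theorem}[Constant depth]\label{thm:main}
Fix $t$, a smooth or ReLU activation $\sigma$, and $\epsilon\in(0,1)$. There are $A=A(t)\ge1$ and $C_0=C_0(t,\sigma,\epsilon)\ge1$ with the following property. Let $2C_0\le Q\le|G|^{1/(2A)}$, and assume at least one of the following.
\begin{itemize}
\item[(a)] $n_\ell\le Q$ for all $\ell\in[t]$. (The widths are arbitrary.)
\item[(b)] $d_\ell+\log|G|\le Qd_{\ell-1}$ for all $\ell\in[t]$, and for ReLU also $d_\ell\ge64\log|G|$ for all $\ell\in[t]$. (The filters are arbitrary.)
\end{itemize}
Fix $f$ with $\rms(f)\le1$. For ReLU, assume that $f$ is $Q^A$-regular. Then, with probability at least $1-\epsilon-\sum_{\ell=1}^t2^{-d_\ell}$, we have $\nabla\ne0$ and:
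\begin{enumerate}
\item $\Delta^\star\le C_0\|f\|/\sqrt{N_0}$.
\item Every gradient step of length between $\Delta^\star+1/Q$ and $Q$ changes the label.
\item No perturbation of norm at most $\Delta^\star-1/Q$ changes the label.
\item The perturbation $-C_0N_0^{-1/2}\,\sign(H_b(f))\,\sign(\nabla)$, whose $\ell_\infty$-norm is $C_0/\sqrt{N_0}$, changes the label.
\end{enumerate}
\end{theorem}

The networks of \cite{DM} satisfy (b) with a constant $Q$, and for them $\sum_\ell2^{-d_\ell}\to0$ as $|G|\to\infty$. Items 1 and 2 therefore give the main theorem of \cite{DM}, and its ReLU version for regular inputs. Item 4 concerns the fast gradient sign method of \cite{GSS}.

A ReLU network is positively homogeneous, so in that case we may rescale to $\rms(f)=1$. With $Q$ constant, regularity then fails only when a constant fraction of the patches are smaller than the overall scale of $f$ by a factor of order $\sqrt{|G|}$. Some hypothesis is needed, because $\nabla=0$ at $f=0$. The term $\sum_\ell2^{-d_\ell}$ is also needed. For ReLU and a constant input $f\neq0$, some layer outputs zero with probability $1-\prod_\ell(1-2^{-d_\ell})$, and then $\nabla=0$.

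The second result allows the depth to grow. Put $\beta=\sum_{\ell=1}^t1/d_\ell$. This sum is known to govern the fluctuations of gradients in fully connected ReLU networks \cite{HN}.

\begin{theorem}[Polynomial depth]\label{thm:deep}
There is a universal $\gamma>0$ such that for every $\epsilon\in(0,1)$ there is $C_0=C_0(\epsilon)$ with the following property. Let $\sigma$ be ReLU, and suppose that
\[
|G|\ge C_0,\qquad t,R\le|G|^\gamma,\qquad\beta\le1,\qquad d_\ell\ge64\log|G|\ \text{ for all }\ell\in[t].
\]
Fix $f$ with $\|f\|=\sqrt{N_0}$ and $s_{1,g}\ge|G|^{-1/8}$ for all $g$. Then, with probability at least $1-\epsilon$:
\begin{enumerate}
\item $\nabla\neq0$ and $\Delta^\star\le C_0$.
\item A gradient step of length $\lambda\in[0,|G|^\gamma]$ changes the label if $\lambda\ge\Delta^\star+|G|^{-\gamma}$, and does not change it if $\lambda\le\Delta^\star-|G|^{-\gamma}$.
\end{enumerate}
Moreover, along any sequence of such networks and inputs with $|G|\to\infty$ and $\beta\to0$, the variable $\Delta^\star$ converges in law to $|Z|$, where $Z\sim\cN(0,1)$.
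\end{theorem}

For instance, take $3\times3$ filters on a two-dimensional torus, so that $R\le(2t+1)^2$. The theorem applies to any depth $t\le|G|^{\gamma/2}/3$, any $d_0$, and any hidden widths that are at least $\max(t,64\log|G|)$.

We record two consequences for ReLU networks with bounded filters. The first identifies the distance to the boundary, and the second has no regularity assumption.

\begin{corollary}\label{cor:law}
Fix $t$ and $n$. Consider ReLU networks with $|G|\to\infty$, and with $n_\ell\le n$ and $d_\ell\ge64\log|G|$ for all $\ell\in[t]$. Let $f\ne0$ satisfy $s_{1,g}\ge|G|^{-1/8}\rms(f)$ for all $g$. Then the distance from $f$ to the set of inputs with the other label, divided by $\|f\|/\sqrt{N_0}$, converges in law to $|Z|$.
\end{corollary}

\begin{corollary}\label{cor:all}
For all $t,n,\epsilon$ there is $C_1$ with the following property. Consider a ReLU network with $|G|\ge C_1$, with $n_\ell\le n$ for all $\ell$, and with arbitrary widths. Fix any $f\ne0$. With probability at least $1-\epsilon-\sum_{\ell=1}^t2^{-d_\ell}$, a deterministic rounding of $f$ followed by at most one gradient step changes the label, and moves $f$ by at most $C_1\sqrt{d_0}\,\|f\|/\sqrt{N_0}$.
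\end{corollary}

\section{Proof sketch}\label{sec:sketch}
The output at $f$ is $O(1)$ and the gradient has norm $\Omega(1)$. As in \cite{BCGT,BBC,DM}, it is then enough to show that the network is almost linear near $f$. That is, we must bound
\[
\Err(\delta)=H_b(f+\delta)-H_b(f)-\ip{\nabla}{\delta}.
\]
We use the identity $\Err(\delta)=\sum_k\ip{b^{(k)}}{r^{(k)}(\delta)}$, where $r^{(k)}$ is the Taylor remainder of the activation in layer $k$. The vectors $b^{(k)}$ do not depend on $\delta$.

\subsection{Arbitrary filters}
Under (b), spectral norms show that no layer moves far. So $r^{(k)}$ is of second order for a smooth activation, and is supported on few neurons for ReLU. Since $b^{(k)}$ is spread over all neurons, the inner product is small.

\subsection{Arbitrary widths and large depth}
Spectral norms are too crude when a very wide layer is followed by a narrow one, and a product of them is exponential in the depth. We instead follow, at each site, the Gaussian width $w$ of the set of all possible changes of the patch. Two estimates drive the argument, and neither involves the number of channels.

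First, a neuron contributes appreciably to the remainder only when its filter lies in a set of small probability $p$. Talagrand's theorem then bounds the normalized Gaussian width of the remainders by $w$ times a positive power of $p$. Second, the derivative of a later neuron with respect to the site is rotation invariant outside a subspace of dimension at most $R$. Hence it acts on the remainders much as an independent Gaussian vector would.

Together these give a recursion in which the total weight of the nonlinear terms is $O(tR^2p^{\Omega(1)})$. Since $p$ is polynomially small in $|G|$, the recursion closes even when $t$ is a small power of $|G|$.

\medskip\noindent\textbf{Constants.} From now on $C$ denotes a positive constant that may change from line to line. It depends only on $t$ and $\sigma$ in the setting of Theorem~\ref{thm:main}. \emph{It is universal in the setting of Theorem~\ref{thm:deep}.} A lemma that names neither setting holds in both.

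\section{The spectral norm of a single linear convolutional layer}\label{sec:norm}
The Fourier argument of \cite{DM} is written for abelian groups. We use instead a comparison of trace moments, in the spirit of \cite{HT}.

\begin{lemma}\label{lem:norm}
With probability at least $1-1/|G|$, we have $\|\Lambda_\ell\|^2\le C\big(1+(d_\ell+\log|G|)/d_{\ell-1}\big)$.
\end{lemma}
\begin{proof}
Write $\Lambda_\ell=n_\ell^{-1/2}\sum_a\Pi_a\otimes W_{\ell,a}$, where the $\Pi_a$ are $|G|\times|G|$ permutation matrices. Put $W=n_\ell^{-1/2}\sum_aW_{\ell,a}$. For an integer $m\ge1$,
\[
\E\tr(\Lambda_\ell^\top\Lambda_\ell)^m=n_\ell^{-m}\sum_{a_1,\dots,a_{2m}}\tr\big(\Pi_{a_1}^\top\Pi_{a_2}\cdots\Pi_{a_{2m}}\big)\;\E\tr\big(W_{\ell,a_1}^\top W_{\ell,a_2}\cdots W_{\ell,a_{2m}}\big).
\]
The first trace lies in $[0,|G|]$. The expectation is non-negative, since every monomial in independent centered Gaussians has non-negative mean. Therefore
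\[
\E\|\Lambda_\ell\|^{2m}\le|G|\,\E\tr(W^\top W)^m\le|G|d_{\ell-1}\,\E\|W\|^{2m}.
\]
The entries of $W$ are independent $\cN(0,1/d_{\ell-1})$. The standard bound for Gaussian matrices \cite[Section 7.3]{Ver} gives $(\E\|W\|^{2m})^{1/(2m)}\le B$, where $B=C(\sqrt{d_{\ell-1}}+\sqrt{d_\ell}+\sqrt m)/\sqrt{d_{\ell-1}}$. Take $m=\lceil\log(|G|d_{\ell-1})\rceil$. Then $\Pr[\|\Lambda_\ell\|>eB]\le|G|d_{\ell-1}e^{-2m}\le1/|G|$.
\end{proof}

\section{Bounding the network's gradient}\label{sec:gradient}
We will sometimes view the readout as a layer $t+1$ with $S_{t+1}=\{1_G\}$ and $d_{t+1}=1$. Put $z^{(t+1)}(g)=\sqrt{|G|}\ip{u(g)}{h^{(t)}(g)}$, so that
\begin{equation}\label{eq:readout}
H_b(f)=|G|^{-1/2}\sum_{g\in G}z^{(t+1)}(g).
\end{equation}
For each fixed $g$, formula \eqref{eq:patch} holds in this layer with the standard Gaussian filter $\sqrt{N_t}\,u(g)$. This filter varies with $g$. That will not matter, because each estimate for layer $t+1$ concerns one $g$ at a time.

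\subsection{Upper bounds}
\begin{lemma}\label{lem:moments}
Let $0\le k<\ell\le t+1$, let $b$ be a row of $\Lambda_\ell J_{\ell-1,k}$, and let $v\in L^2(G,\R^{d_k})$ be $\cF_k$-measurable. Conditionally on $\cF_k$,
\begin{equation}\label{eq:mom1}
\|\ip bv\|_{L^q}\le C\max_x\rms(v(x)),\qquad\|\ip{b^{(k)}}v\|_{L^q}\le C\rms(v).
\end{equation}
Consequently, for every coordinate $i$ and every $x\in G$,
\begin{equation}\label{eq:mom2}
\big\|\|b\|\big\|_{L^q}\le C,\qquad\|b_i^{(k)}\|_{L^q}\le CN_k^{-1/2},\qquad\big\|\|\nabla(x)\|\big\|_{L^q}\le C|G|^{-1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Condition on $\cF_k$, and put $v_m=J_{m,k}v$ for $k\le m\le t$. Let $m>k$. Given $\cF_{m-1}$, we have $\rms(v_m(g))^2=\|P_{m,g}v_{m-1}\|^2\chi$, where $\chi$ is the average of $d_m$ independent copies of
\[
X=\sigma'\big(\ip\alpha{P_{m,g}h^{(m-1)}}\big)^2\ip\alpha{\hat v}^2 .
\]
Here $\alpha$ is a standard Gaussian vector and $\hat v$ is a unit vector. Since $X\le L^2\ip\alpha{\hat v}^2$, we have $\E\chi^{q/2}\le\E X^{q/2}\le C$.

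For ReLU, the symmetry $\alpha\mapsto-\alpha$ gives $\E X\le1$. Expand $\chi^{q/2}$ as an average over tuples of $q/2$ indices. A tuple of distinct indices contributes at most $1$ in expectation. The other tuples form a fraction at most $q^2/d_m$, and each contributes at most $\E X^{q/2}$. So $\E\chi^{q/2}\le1+C/d_m$ with a universal $C$.

Let $\kappa_m=C$ in the smooth case, and $\kappa_m=1+C/d_m$ for ReLU. By \eqref{eq:patch} and Minkowski's inequality,
\[
\|\rms(v_m(g))^2\|_{L^{q/2}}\le\frac{\kappa_m}{n_m}\sum_{a\in S_m}\|\rms(v_{m-1}(ag))^2\|_{L^{q/2}}.
\]
In both settings $\prod_m\kappa_m\le C$. So the maximum over $g$ of the left side is at most $C\max_x\rms(v(x))^2$, and its average over $g$ is at most $C\rms(v)^2$.

Suppose that $b$ belongs to the site $(\ell,g)$. Given $\cF_{\ell-1}$, the variable $\ip bv$ is $\cN(0,\|P_{\ell,g}v_{\ell-1}\|^2)$. Given $\cF_t$, the variable $\ip{b^{(k)}}v$ is $\cN(0,\rms(v_t)^2)$. Another use of Minkowski's inequality gives \eqref{eq:mom1}.

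For \eqref{eq:mom2}, take $v$ to be, respectively, a vector of independent random signs, a coordinate vector, and a vector of independent random signs supported at $x$. In the first and third cases use Jensen's inequality, as in $\|b\|^q=(\E_v\ip bv^2)^{q/2}\le\E_v|\ip bv|^q$.
\end{proof}

\subsection{A lower bound for arbitrary widths}
Put $\mu_\ell=\|J_{\ell,0}\|_F^2/N_\ell$. Then $\mu_0=1$ and $\E[\|\nabla\|^2\mid\cF_t]=\mu_t$. The next proof flips the signs of filters, as \cite{DM} does. We flip for all pixels at once, which avoids a union bound over $G$.

\begin{lemma}\label{lem:lower}
For ReLU, assume that $s_{1,g}>0$ for at least half of the elements $g$. For every $\theta\in(0,1)$,
\[
\Pr\Big[\|\nabla\|^2\ge\tfrac12\theta(c^2\theta)^t\Big]\ge1-\sum_{\ell=1}^t2^{-d_\ell}-(2t+1)\sqrt{e\theta}.
\]
\end{lemma}
\begin{proof}
Condition on $\cF_{\ell-1}$. Let $G'=G$ in the smooth case, and $G'=\{g:s_{\ell,g}>0\}$ for ReLU. Define
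\begin{align*}
X(\alpha)&=\frac1{|G|}\sum_{g\in G'}\sigma'\big(\ip\alpha{P_{\ell,g}h^{(\ell-1)}}\big)^2\,\|\alpha^\top P_{\ell,g}J_{\ell-1,0}\|^2,\\
Y(\alpha)&=\frac1{|G|}\sum_{g\in G'}\|\alpha^\top P_{\ell,g}J_{\ell-1,0}\|^2.
\end{align*}
Then $\mu_\ell=d_\ell^{-1}\sum_jX(\alpha_{\ell,j})$, and $X(\alpha)+X(-\alpha)\ge2c^2Y(\alpha)$ for almost every $\alpha$.

In the smooth case $\E Y=\mu_{\ell-1}$, by \eqref{eq:patch} applied to the columns of $J_{\ell-1,0}$. The same holds for ReLU when $\ell\ge2$. Indeed, the rows of $J_{\ell-1,0}$ vanish wherever $h^{(\ell-1)}$ does, so the terms with $g\notin G'$ would be zero. For ReLU and $\ell=1$ we have $\E Y=|G'|/|G|\ge1/2$.

Write $\alpha_{\ell,j}=\varepsilon_j\alpha_j'$, with independent uniform signs $\varepsilon_j$ and standard Gaussian vectors $\alpha_j'$. As a function of $\alpha_j'$, choose a sign $\varepsilon_j^\star$ such that $X(\varepsilon_j^\star\alpha_j')\ge c^2Y(\alpha_j')$. The set $I=\{j:\varepsilon_j=\varepsilon_j^\star\}$ is uniformly random and independent of the $\alpha_j'$, and
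\[
\mu_\ell\ge\frac{c^2}{d_\ell}\sum_{j\in I}Y(\alpha_j').
\]
Given $I$, the sum is a positive semidefinite Gaussian quadratic form with mean $|I|\,\E Y$. By Lemma~\ref{lem:elem},
\[
\Pr[\mu_\ell<c^2\theta\,\E Y]\le2^{-d_\ell}+\E\Big[\sqrt{e\theta d_\ell/|I|};\,I\ne\emptyset\Big]\le2^{-d_\ell}+2\sqrt{e\theta}.
\]
Finally, given $\cF_t$, the variable $\|\nabla\|^2$ is a quadratic form in $u$. So $\Pr[\|\nabla\|^2<\theta\mu_t]\le\sqrt{e\theta}$. A union bound finishes the proof.
\end{proof}

\subsection{Deep ReLU networks}
\begin{lemma}\label{lem:deepgrad}
In the setting of Theorem~\ref{thm:deep}, put $\mu_\ell'=\rms(h^{(\ell)})^2$. For every $\theta>0$,
\[
\Pr\big[|\log\mu_t|+|\log\mu_t'|>\theta\big]\le\frac{C\sqrt\beta}{\theta}+\frac{2t}{|G|^{3}},\qquad\E\big(\|\nabla\|^2-\mu_t\big)^2\le\frac{CR^2}{|G|}.
\]
\end{lemma}
\begin{proof}
In the notation of the last proof, we now have $X(\alpha)+X(-\alpha)=2Y(\alpha)$ almost surely, and $\E Y=\mu_{\ell-1}$ for every $\ell$. Hence $\E X=\mu_{\ell-1}$ and $\E X^2\le2\E Y^2\le6\mu_{\ell-1}^2$. So, given $\cF_{\ell-1}$, the ratio $\chi_\ell=\mu_\ell/\mu_{\ell-1}$ is a $d_\ell$-average. We set $\chi_\ell=1$ if $\mu_{\ell-1}=0$.

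By Lemma~\ref{lem:elem}, with probability at least $1-t|G|^{-3}$ all the $\chi_\ell$ are at least $1/4$. On this event,
\[
|\log\mu_t|\le\Big|\sum_\ell(\chi_\ell-1)\Big|+C\sum_\ell(\chi_\ell-1)^2 .
\]
The variables $\chi_\ell-1$ are martingale differences, so the right side has mean at most $\sqrt{5\beta}+C\beta\le C\sqrt\beta$. The same argument applies to $\mu_\ell'$, with the matrix $J_{\ell-1,0}$ replaced by the single column $h^{(\ell-1)}=J_{\ell-1,0}f$. Markov's inequality gives the first claim.

Given $\cF_t$, we have $\nabla\sim\cN(0,\Sigma)$ with $\Sigma=J_{t,0}^\top J_{t,0}/N_t$. So $\|\nabla\|^2$ has conditional variance $2\|\Sigma\|_F^2$. Split $\Sigma$ into $d_0\times d_0$ blocks $\Sigma_{xx'}$. A block vanishes unless $x$ and $x'$ lie in a common set $S_1\cdots S_t\,g$, which leaves at most $R^2|G|$ blocks. We also have $\|\Sigma_{xx'}\|_F^2\le\tr\Sigma_{xx}\tr\Sigma_{x'x'}$. By Jensen's inequality and \eqref{eq:mom2}, $\E(\tr\Sigma_{xx})^2\le\E\|\nabla(x)\|^4\le C|G|^{-2}$. Cauchy--Schwarz now gives the second claim.
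\end{proof}

\section{Local linearity}\label{sec:linear}
For $\rho>0$, let $U_\rho$ be the set of perturbations $\delta$ such that $\|\delta(x)\|\le\rho$ for all $x\in G$. This section proves the following two lemmas.

\begin{lemma}\label{lem:lin}
In the setting of Theorem~\ref{thm:main}, if $A=A(t)$ is large enough, then with probability at least $1-C/Q$ we have $|\Err(\delta)|\le Q^{-2}$ for all $\delta$ with $\|\delta\|\le Q$.
\end{lemma}

\begin{lemma}\label{lem:lindeep}
In the setting of Theorem~\ref{thm:deep}, let $\gamma=10^{-5}$ and $\rho=|G|^{-1/2+1/50}$, and let $|G|\ge C$. With probability at least $1-2|G|^{-1/500}$ we have $|\Err(\delta)|\le|G|^{-1/500}$ for all $\delta\in U_\rho$.
\end{lemma}

Let $\Delta z^{(\ell)}$ and $\Delta h^{(\ell)}$ be the changes in $z^{(\ell)}$ and $h^{(\ell)}$ when $f$ is replaced by $f+\delta$. Define the \emph{remainder} $r^{(\ell)}=\Delta h^{(\ell)}-D_\ell\Delta z^{(\ell)}$. All three are functions of $\delta$. Iterating $\Delta h^{(\ell)}=D_\ell\Lambda_\ell\Delta h^{(\ell-1)}+r^{(\ell)}$ gives
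\begin{equation}\label{eq:identity}
\Delta h^{(\ell)}=J_{\ell,0}\delta+\sum_{k=1}^\ell J_{\ell,k}r^{(k)},\qquad\Err(\delta)=\sum_{k=1}^t\ip{b^{(k)}}{r^{(k)}}.
\end{equation}
In each coordinate $r_i=\phi_{z_i}(\Delta z_i)$, where $\phi_z(\eta)=\sigma(z+\eta)-\sigma(z)-\sigma'(z)\eta$. The function $\phi_z$ is $2L$-Lipschitz and vanishes at $0$. In the smooth case it is $L\tau$-Lipschitz on $[-\tau,\tau]$, for every $\tau>0$. For ReLU it vanishes on $[-|z|,|z|]$.

For ReLU we will also need to follow the norms of the patches. Put $\chi_{\ell,g}=\rms(h^{(\ell)}(g))^2/s_{\ell,g}^2$, with $\chi_{\ell,g}=1$ if $s_{\ell,g}=0$. Given $\cF_{\ell-1}$, and when $s_{\ell,g}>0$, this variable has the law of $\frac2{d_\ell}\sum_{j\le d_\ell}\max(\xi_j,0)^2$. So it is always a $d_\ell$-average given $\cF_{\ell-1}$. By \eqref{eq:patch},
\begin{equation}\label{eq:forward}
s_{\ell+1,g}^2=\frac1{n_{\ell+1}}\sum_{a\in S_{\ell+1}}s_{\ell,ag}^2\,\chi_{\ell,ag}.
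\end{equation}

In the proof of Lemma~\ref{lem:lin} we use the notation
\[
K=Q^A\le\sqrt{|G|},\qquad y=\sqrt{K/|G|}\le K^{-1/2}.
\]
We write $X\lesssim Y$ if $X\le CQ^{A'}Y$, where $A'$ depends only on $t$, and neither $C$ nor $A'$ depends on $A$. It suffices to prove that
\begin{equation}\label{eq:goal}
\sup_{\|\delta\|\le Q}|\Err(\delta)|\lesssim K^{-1/64}\quad\text{with probability at least }1-C/Q.
\end{equation}
Indeed, with $A=64(A'+3)$ the bound becomes $CQ^{-3}$. This is at most $Q^{-2}$ when $Q\ge C$, and for $Q<C$ the lemma is vacuous.

\subsection{Arbitrary filters}
\begin{proof}[Proof of Lemma~\ref{lem:lin} under (b)]
By Lemma~\ref{lem:norm}, \eqref{eq:mom2} and Markov's inequality, with probability at least $1-C/Q$ we have
\[
\|\Lambda_k\|\lesssim1\quad\text{and}\quad\|b^{(k)}\|_4\lesssim N_k^{-1/4}\qquad\text{for all }k\in[t].
\]
On this event $\|\Delta z^{(k)}\|\lesssim1$ whenever $\|\delta\|\le Q$. In the smooth case,
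\[
|\ip{b^{(k)}}{r^{(k)}}|\le L\|b^{(k)}\|_\infty\|\Delta z^{(k)}\|^2\lesssim|G|^{-1/4}\le K^{-1/2},
\]
and \eqref{eq:goal} follows from \eqref{eq:identity}.

Now let $\sigma$ be ReLU. By Lemma~\ref{lem:elem}, with probability at least $1-t|G|^{-2}$ all the $\chi_{\ell,g}$ are at least $1/4$. In that case \eqref{eq:forward} shows that $s_{k,g}^2$ is at least $4^{-t}$ times the average of $s_{1,a_2\cdots a_kg}^2$ over $(a_2,\dots,a_k)\in S_2\times\dots\times S_k$. Each map $g\mapsto a_2\cdots a_kg$ is a bijection of $G$. So, by regularity and Markov's inequality, for all but a $2/K$ fraction of the elements $g$, at least half of the terms in this average are at least $K^2/|G|$. For these $g$ and for every $j$,
\[
\Pr\big[|z^{(k)}(g)_j|\le y\big]\le t|G|^{-2}+Cy\sqrt{|G|}/K\le CK^{-1/2}.
\]
Let $\theta_k$ be the fraction of coordinates $i$ with $|z_i^{(k)}|\le y$. We have shown that $\E\theta_k\le CK^{-1/2}$. So with probability at least $1-C/Q$ we have $\theta_k\lesssim K^{-1/2}$ for all $k$.

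If $r^{(k)}_i\ne0$, then $|z_i^{(k)}|\le y$ or $|\Delta z_i^{(k)}|>y$. Hence, on the events above, the support $F$ of $r^{(k)}$ satisfies
\[
|F|\le\theta_kN_k+\|\Delta z^{(k)}\|^2/y^2\lesssim K^{-1/2}N_k
\]
whenever $\|\delta\|\le Q$. By H\"older's inequality,
\[
|\ip{b^{(k)}}{r^{(k)}}|\le2L\|\Delta z^{(k)}\|\,\|b^{(k)}\|_4\,|F|^{1/4}\lesssim K^{-1/8}.
\]
This gives \eqref{eq:goal}.
\end{proof}

\subsection{A recursion that does not involve the widths}
Fix $\rho>0$. Fix also a threshold $\tau\in(0,1]$ in the smooth case, and let $\tau=0$ for ReLU. For a site $(\ell,g)$ with $1\le\ell\le t+1$, define
\begin{align*}
T_{\ell,g}&=\{P_{\ell,g}\Delta h^{(\ell-1)}:\delta\in U_\rho\},& w_{\ell,g}&=\omega(T_{\ell,g}),\\
M_{\ell,g}&=\sup_{\delta\in U_\rho}|\Delta z^{(\ell)}(g)_1|,& E_{\ell,g}&=\sup_{\delta\in U_\rho}\big|(\Delta z^{(\ell)}-\Lambda_\ell J_{\ell-1,0}\delta)(g)_1\big|.
\end{align*}
So $M_{\ell,g}$ is the largest change in the first neuron of the site, and $E_{\ell,g}$ is its largest deviation from linearity. The set $T_{\ell,g}$ is $\cF_{\ell-1}$-measurable, and $M_{\ell,g}=|\alpha_{\ell,1}|_{T_{\ell,g}}$. Therefore
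\begin{equation}\label{eq:wM}
w_{\ell,g}=\E[M_{\ell,g}\mid\cF_{\ell-1}].
\end{equation}
Call a filter $\alpha$ \emph{unstable at $(\ell,g)$} if
\[
|\alpha|_{T_{\ell,g}}>\tau\quad\text{(smooth case)},\qquad|\alpha|_{T_{\ell,g}}>|\ip\alpha{P_{\ell,g}h^{(\ell-1)}}|\quad\text{(ReLU)}.
\]
Let $p_{\ell,g}$ be the Gaussian measure of the set of unstable filters. It is $\cF_{\ell-1}$-measurable. Finally, for $k\in[t]$ let
\[
T'_{k,x}=\{r^{(k)}(x):\delta\in U_\rho\}\subset\R^{d_k},\qquad\Omega_{k,x}=\omega(T'_{k,x})/\sqrt{d_k}.
\]
These are $\cF_k$-measurable.

The first estimate starts with the contraction step that is used to bound the Gaussian complexity of networks \cite{BM}. The gain comes from the fact that few filters are unstable.

\begin{lemma}\label{lem:site}
Let $\nu\in\{2,q\}$. Conditionally on $\cF_{k-1}$, we have $\|\Omega_{k,x}\|_{L^\nu}\le Cw_{k,x}\big(\tau+p_{k,x}^{1/(2\nu)}\big)$.
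\end{lemma}
\begin{proof}
Condition on $\cF_{k-1}$. Write $T=T_{k,x}$, $d=d_k$, $\alpha_j=\alpha_{k,j}$ and $z_j=z^{(k)}(x)_j$. Put
\[
L_j=L\big(\tau+2\cdot\one[\alpha_j\text{ is unstable at }(k,x)]\big).
\]
For both kinds of activation, $\phi_{z_j}$ is $L_j$-Lipschitz on $[-|\alpha_j|_T,|\alpha_j|_T]$. Let $\xi\in\R^d$ be an independent standard Gaussian vector. For fixed filters, apply Theorem~\ref{thm:SF} to
\[
X_v=\sum_j\xi_j\phi_{z_j}(\ip{\alpha_j}v),\qquad Y_v=\sum_j\xi_jL_j\ip{\alpha_j}v\qquad(v\in T).
\]
The process $X$ is symmetric and $X_0=0$, so $\E_\xi\sup|X_v|\le2\E_\xi\sup X_v$. Hence
\[
\sqrt d\,\Omega_{k,x}\le2\,\E_\xi\Big|\sum_j\xi_jL_j\alpha_j\Big|_T .
\]
We claim that every set $\cB$ of Gaussian measure $p$ satisfies
\begin{equation}\label{eq:rare}
\Big\|\,\Big|\sum_j\xi_j\one_{\cB}(\alpha_j)\alpha_j\Big|_T\Big\|_{L^\nu}\le C\sqrt d\,p^{1/(2\nu)}\omega(T).
\end{equation}
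Apply this to the whole space and to the set of unstable filters. The lemma then follows from Jensen's inequality and the triangle inequality.

To prove \eqref{eq:rare} we may assume that $p>0$. Condition on $I=\{j:\alpha_j\in\cB\}$ and on all the $|\xi_j|$. The vectors $\sign(\xi_j)\alpha_j$, for $j\in I$, are then independent and symmetric. For a unit vector $v$ and $\theta>0$,
\[
\Pr\big[|\ip{\alpha_j}v|>\theta\,\big|\,\alpha_j\in\cB\big]\le\min\big(1,\tfrac2pe^{-\theta^2/2}\big).
\]
So the one-dimensional marginals of these vectors have subgaussian norm at most $C\sqrt{\log(2/p)}$. By independence, the sum in \eqref{eq:rare} satisfies the hypothesis of Theorem~\ref{thm:Tal} with $\kappa^2=C\log(2/p)\sum_{j\in I}\xi_j^2$. Since $\nu\ge2$, convexity gives
\[
\E\Big(\frac1d\sum_{j\in I}\xi_j^2\Big)^{\nu/2}\le\E\,\frac1d\sum_{j\in I}|\xi_j|^\nu\le Cp .
\]
Thus the left side of \eqref{eq:rare} is at most $C\sqrt d\,p^{1/\nu}\sqrt{\log(2/p)}\,\omega(T)$, which proves the claim.
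\end{proof}

The second estimate carries a remainder to a later neuron. Splitting off the directions seen by the forward pass is the idea behind the Gaussian conditioning of \cite{MW}. In a CNN these directions may span the whole space. However, a single neuron sees at most $R$ of them.

\begin{lemma}\label{lem:rotate}
Let $1\le k<\ell\le t+1$. Let $b\in L^2(G,\R^{d_k})$ be a row of $\Lambda_\ell J_{\ell-1,k}$ that belongs to the site $(\ell,g)$. For every $x\in G$, conditionally on $\cF_k$,
\[
\big\||b(x)|_{T'_{k,x}}\big\|_{L^q}\le CR\,\Omega_{k,x}.
\]
\end{lemma}
\begin{proof}
Condition on $\cF_k$ and write $T'=T'_{k,x}$. If $d_k\le2R$, let $V=\R^{d_k}$. Otherwise let $V$ be the span of the vectors $h^{(k)}(x')$ with $(k,x')$ in the cone of $(\ell,g)$. In both cases $\dim V\le2R$. Write $b(x)=b_\parallel+b_\perp$ with $b_\parallel\in V$ and $b_\perp\in V^\perp$.

For a unit vector $v\in V$, the bound \eqref{eq:mom1} gives $\|\ip{b(x)}v\|_{L^q}\le C/\sqrt{d_k}$. Sum this over an orthonormal basis of $V$. Since the elements of $T'$ have norm at most $2\omega(T')$, we obtain $\big\||b_\parallel|_{T'}\big\|_{L^q}\le CR\,\Omega_{k,x}$.

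It remains to treat $b_\perp$ when $d_k>2R$. In this case $\dim V^\perp\ge d_k/2$. Let $O$ be an orthogonal matrix that fixes $V$ pointwise, and replace every $W_{k+1,a}$ by $W_{k+1,a}O$. This preserves the law of the weights. It also preserves every pre-activation in the cone of $(\ell,g)$. We can write $b=\Lambda_{k+1}^\top\zeta$, where $\zeta$ depends only on those pre-activations and on the weights of the layers after $k+1$. So the replacement turns $b(x)$ into $O^\top b(x)$. It follows that $b_\perp$ has the law of $\|b_\perp\|\,\Theta$, where $\Theta$ is an independent uniform unit vector in $V^\perp$.

Let $\xi_\perp$ be the projection onto $V^\perp$ of a standard Gaussian vector $\xi\in\R^{d_k}$. Its length and direction are independent. By Jensen's inequality and Theorem~\ref{thm:Tal},
\[
\sqrt{d_k/2}\;\big\||\Theta|_{T'}\big\|_{L^q}\le\big\||\xi_\perp|_{T'}\big\|_{L^q}\le\big\||\xi|_{T'}\big\|_{L^q}\le C\omega(T').
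\]
Since $\big\|\|b\|\big\|_{L^q}\le C$ by \eqref{eq:mom2}, which holds conditionally on $\cF_k$, we conclude that $\big\||b_\perp|_{T'}\big\|_{L^q}\le C\Omega_{k,x}$.
\end{proof}

We now combine the two estimates.

\begin{lemma}\label{lem:rec}
Let $\Gamma_0\supset\Gamma_1\supset\dots\supset\Gamma_t$ be events, where $\Gamma_0$ is the whole space and $\Gamma_k\in\cF_{k-1}$ for $k\geq 1$. For $1\le\ell\le t+1$, $g\in G$ and $\nu\in\{2,q\}$,
\begin{align}
\|E_{\ell,g}\one_{\Gamma_{\ell-1}}\|_{L^\nu}&\le CR\sum_{(k,x)}\big\|w_{k,x}\big(\tau+p_{k,x}^{1/(2\nu)}\big)\one_{\Gamma_k}\big\|_{L^\nu},\label{eq:recE}\\
\|M_{\ell,g}\one_{\Gamma_{\ell-1}}\|_{L^q}&\le C\sqrt R\,\rho+\|E_{\ell,g}\one_{\Gamma_{\ell-1}}\|_{L^q}.\label{eq:recM}
\end{align}
The sum is over the sites in the cone of $(\ell,g)$ with $1\le k<\ell$.
\end{lemma}
\begin{proof}
Let $b_k$ be the row of $\Lambda_\ell J_{\ell-1,k}$ for the first neuron of $(\ell,g)$. It is supported on the cone. By \eqref{eq:identity},
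\[
E_{\ell,g}\one_{\Gamma_{\ell-1}}\le\sum_{(k,x)}|b_k(x)|_{T'_{k,x}}\one_{\Gamma_k}.
\]
To each term apply Lemma~\ref{lem:rotate} conditionally on $\cF_k$, and then Lemma~\ref{lem:site} conditionally on $\cF_{k-1}$. This gives \eqref{eq:recE}. Next, $M_{\ell,g}\le\sqrt R\,\rho\|b_0\|+E_{\ell,g}$, so \eqref{eq:recM} follows from \eqref{eq:mom2}.
\end{proof}

\subsection{Arbitrary widths}
\begin{proof}[Proof of Lemma~\ref{lem:lin} under (a)]
Here $R\le Q^t\lesssim1$. We use Lemma~\ref{lem:rec} with every $\Gamma_k$ equal to the whole space, and with $\tau=y$ in the smooth case.

\emph{Step 1: A crude bound for every radius.} Use \eqref{eq:wM} and the bound $\tau+p_{k,x}^{1/(2q)}\le2$. Induction on $\ell$ gives, uniformly in $\rho>0$,
\begin{equation}\label{eq:crude}
\|M_{\ell,g}\|_{L^q},\ \|w_{\ell,g}\|_{L^q},\ \|E_{\ell,g}\|_{L^q}\lesssim\rho .
\end{equation}

\emph{Step 2: Unstable filters are rare.} Take $\rho=\rho_0:=K^{1/32}/\sqrt{|G|}$. For ReLU, call a site \emph{clean} if $s_{1,x}\ge K/\sqrt{|G|}$ for every $(1,x)$ in its cone. In the smooth case call every site clean. Cleanness is deterministic, and it passes to the sites in the cone. In each layer, all but an $R/K$ fraction of the sites are clean. We claim that
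\begin{equation}\label{eq:unstable}
\E p_{\ell,g}\lesssim K^{-1/4}\qquad\text{for every clean site }(\ell,g)\text{ with }\ell\in[t].
\end{equation}
By \eqref{eq:crude} we have $\Pr[M_{\ell,g}>y]\lesssim\rho_0/y\le K^{-1/4}$. This proves the claim in the smooth case.

For ReLU, we first bound a negative moment. Let $\chi=\frac2d\sum_{j\le d}\max(\xi_j,0)^2$, and condition on $I=\{j:\xi_j>0\}$. Convexity and Lemma~\ref{lem:elem} give, for every $d$,
\[
\E[\chi^{-1/4};\chi>0]\le\E|\xi_1|^{-1/2}\cdot\E[(d/|I|)^{1/4};I\ne\emptyset]\le C .
\]
If $s_{\ell+1,g}>0$, then some term in \eqref{eq:forward} is positive. Therefore
\[
s_{\ell+1,g}^{-1/2}\,\one[s_{\ell+1,g}>0]\le n_{\ell+1}^{1/4}\sum_{a\in S_{\ell+1}}s_{\ell,ag}^{-1/2}\chi_{\ell,ag}^{-1/4}\,\one[s_{\ell,ag}\chi_{\ell,ag}>0].
\]
By induction, every clean site has $\E[s_{\ell,g}^{-1/2};s_{\ell,g}>0]\lesssim(K/\sqrt{|G|})^{-1/2}$. An $\cN(0,s^2)$ variable lies in $[-y,y]$ with probability at most $\min(1,y/s)\le\sqrt{y/s}$. Hence, for a clean site,
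\begin{equation}\label{eq:alive}
\E[p_{\ell,g};s_{\ell,g}>0]\le\Pr\big[|z^{(\ell)}(g)_1|\le y,\ s_{\ell,g}>0\big]+\Pr[M_{\ell,g}>y]\lesssim K^{-1/4}.
\end{equation}

In a narrow network, $s_{\ell,g}$ can vanish with constant probability, and this case needs its own argument. Call a site $(k,x)$ with $k\ge1$ \emph{revivable} if $h^{(k)}(x)=0$ but $\Delta h^{(k)}(x)\ne0$ for some $\delta\in U_\rho$. At a revivable site all pre-activations are non-positive, and at least one of the filters $\alpha_{k,j}$ is unstable.

Suppose that $(\ell,g)$ is clean, $s_{\ell,g}=0$ and $p_{\ell,g}>0$. Then $\ell\ge2$ and $T_{\ell,g}\ne\{0\}$, so the cone contains a revivable site in layer $\ell-1$. Take a revivable site $(k,x)$ in the cone with $k$ minimal. Then $s_{k,x}>0$. This follows from cleanness if $k=1$, and from minimality otherwise.

Given $\cF_{k-1}$ with $s_{k,x}>0$, the filters of layer $k$ are independent, and each pre-activation at $x$ is non-positive with probability $1/2$. A union bound over the unstable filter gives, for each fixed site $(k,x)$ of the cone,
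\[
\Pr[(k,x)\text{ is revivable and }s_{k,x}>0]\le d_k2^{1-d_k}\,\E[p_{k,x};s_{k,x}>0]\lesssim K^{-1/4}.
\]
Here we used $d_k2^{1-d_k}\le1$ and \eqref{eq:alive}. Summing over the at most $tR$ such sites gives $\E[p_{\ell,g};s_{\ell,g}=0]\lesssim K^{-1/4}$. This proves \eqref{eq:unstable}.

\emph{Step 3: Perturbations that are small at every pixel.} Write $E_g(\rho)$ for $E_{t+1,g}$ at radius $\rho$. At radius $\rho_0$, H\"older's inequality, \eqref{eq:crude} and \eqref{eq:unstable} give, for a clean site $(k,x)$,
\[
\big\|w_{k,x}(\tau+p_{k,x}^{1/4})\big\|_{L^2}\le\|w_{k,x}\|_{L^4}\big(\tau+(\E p_{k,x})^{1/4}\big)\lesssim\rho_0K^{-1/16}.
\]
We use \eqref{eq:recE} with $\nu=2$ when $(t+1,g)$ is clean, and \eqref{eq:crude} when it is not. This yields
\begin{equation}\label{eq:light}
\E\,|G|^{-1/2}\sum_gE_g(\rho_0)\lesssim\sqrt{|G|}\,\rho_0\big(K^{-1/16}+K^{-1}\big)\lesssim K^{-1/32}.
\end{equation}

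\emph{Step 4: The Euclidean ball.} Let $\|\delta\|\le Q$, and put $\eta_g=\max\{\|\delta(x)\|:x\in S_1\cdots S_t\,g\}$. Then $\sum_g\eta_g^2\le RQ^2$. The neuron $z^{(t+1)}(g)$ sees only the pixels in this maximum. So its deviation from linearity at $\delta$ is at most $E_g(\rho)$, for any $\rho\ge\eta_g$.

Let $\rho_i=2^i\rho_0$. For $i\ge1$, at most $4RQ^2/\rho_i^2$ elements $g$ satisfy $\rho_{i-1}<\eta_g\le\rho_i$. By \eqref{eq:readout} and H\"older's inequality,
\[
|\Err(\delta)|\le|G|^{-1/2}\sum_gE_g(\rho_0)+|G|^{-1/2}\sum_{i\ge1}\Big(\frac{4RQ^2}{\rho_i^2}\Big)^{3/4}\Big(\sum_gE_g(\rho_i)^4\Big)^{1/4}.
\]
The right side does not depend on $\delta$. By \eqref{eq:light} and \eqref{eq:crude}, its mean is
\[
\lesssim K^{-1/32}+\sum_{i\ge1}\big(\rho_i\sqrt{|G|}\big)^{-1/2}\lesssim K^{-1/64}.
\]
Markov's inequality gives \eqref{eq:goal}.
\end{proof}

\subsection{Polynomial depth}
\begin{proof}[Proof of Lemma~\ref{lem:lindeep}]
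Let $\Gamma_\ell$ be the event that
\[
s_{k,x}\ge|G|^{-1/5}\quad\text{and}\quad w_{k,x}\le|G|^{-2/5}\qquad\text{for all }k\in[\ell]\text{ and }x\in G.
\]
It belongs to $\cF_{\ell-1}$. If a filter $\alpha$ is unstable at $(k,x)$, then its pre-activation is at most $|G|^{-3/10}$ in absolute value, or $|\alpha|_{T_{k,x}}>|G|^{-3/10}$. So on $\Gamma_k$,
\begin{equation}\label{eq:pdeep}
p_{k,x}\le\frac{|G|^{-3/10}}{s_{k,x}}+\frac{w_{k,x}}{|G|^{-3/10}}\le2|G|^{-1/10}.
\end{equation}

\emph{Step 1: Closing the recursion.} Let $m_\ell=\max_g\|M_{\ell,g}\one_{\Gamma_{\ell-1}}\|_{L^q}$. By \eqref{eq:wM} we have $\|w_{\ell,g}\one_{\Gamma_{\ell-1}}\|_{L^q}\le m_\ell$. Lemma~\ref{lem:rec} and \eqref{eq:pdeep} give
\[
m_\ell\le C\sqrt R\,\rho+CR^2|G|^{-1/(20q)}\sum_{k<\ell}m_k .
\]
We have $tR^2\le|G|^{3\gamma}$ and $3\gamma<1/(20q)$. So $CtR^2|G|^{-1/(20q)}\le1/2$ for large $|G|$. By induction, $m_\ell\le2C\sqrt R\,\rho$ for all $\ell$.

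\emph{Step 2: The event $\Gamma_t$ is likely.} By Step 1 and Markov's inequality, for large $|G|$,
\begin{equation}\label{eq:wbad}
\Pr\big[\Gamma_{\ell-1}\text{ holds and }w_{\ell,g}>|G|^{-2/5}\big]\le\big(C\sqrt R\,|G|^{-2/25}\big)^q\le|G|^{-3}.
\end{equation}
To bound the patches from below, let $\tilde\chi_{\ell,g}=\max(\chi_{\ell,g},1/4)$. Define $\tilde s_{\ell,g}$ by the recursion \eqref{eq:forward} with $\tilde\chi$ in place of $\chi$, starting from $\tilde s_{1,g}=s_{1,g}$. By Lemma~\ref{lem:elem}, with probability at least $1-t|G|^{-2}$ we have $\tilde s=s$ at every site. For all $\eta\ge0$,
\[
\max(\eta,1/4)^{-q/2}\le1-\tfrac q2(\eta-1)+C(\eta-1)^2 .
\]
Hence $\E[\tilde\chi_{\ell,g}^{-q/2}\mid\cF_{\ell-1}]\le1+C/d_\ell$. By convexity, $\tilde s_{\ell+1,g}^{-q}$ is at most the average of $\tilde s_{\ell,ag}^{-q}\tilde\chi_{\ell,ag}^{-q/2}$ over $a\in S_{\ell+1}$. Since $\tilde s_{\ell,ag}$ is $\cF_{\ell-1}$-measurable, induction gives $\E\tilde s_{\ell,g}^{-q}\le e^{C\beta}|G|^{q/8}$. Therefore
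\begin{equation}\label{eq:sbad}
\Pr\big[\tilde s_{\ell,g}<|G|^{-1/5}\big]\le C|G|^{q/8-q/5}\le|G|^{-3}.
\end{equation}
Summing \eqref{eq:wbad} and \eqref{eq:sbad} over all sites, we get $\Pr[\Gamma_t]\ge1-3t|G|^{-2}\ge1-1/|G|$.

\emph{Step 3: The output.} Use \eqref{eq:readout}, then \eqref{eq:recE} with $\nu=2$, and then \eqref{eq:pdeep} and Step 1. For large $|G|$,
\[
\E\Big[\one_{\Gamma_t}\sup_{\delta\in U_\rho}|\Err(\delta)|\Big]\le\sqrt{|G|}\cdot CtR^2\cdot\sqrt R\,\rho\cdot|G|^{-1/40}\le C|G|^{4\gamma-1/200}\le|G|^{-1/250}.
\]
Markov's inequality and Step 2 complete the proof.
\end{proof}

\section{Deriving the main results}\label{sec:derive}
Let $\varsigma=\sign(H_b(f))$. If $\nabla\neq0$, then every perturbation $\delta$ satisfies
\begin{equation}\label{eq:final}
\varsigma H_b(f+\delta)=|H_b(f)|+\varsigma\ip\nabla\delta+\varsigma\Err(\delta)\ge(\Delta^\star-\|\delta\|)\|\nabla\|+\varsigma\Err(\delta).
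\end{equation}
Equality holds when $\delta$ is a gradient step.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $|\sigma(z)|\le L|z|$, formula \eqref{eq:patch} gives $\E H_b(f)^2=\E\rms(h^{(t)})^2\le L^{2t}\rms(f)^2$. By \eqref{eq:mom2} we have $\E\|\nabla\|_4^4\le C/N_0$. Combine Markov's inequality with Lemma~\ref{lem:lower}, whose hypothesis follows from regularity. We obtain $B=B(t,\sigma,\epsilon)\ge1$ such that, with probability at least $1-\epsilon/2-\sum_\ell2^{-d_\ell}$,
\[
|H_b(f)|\le B\rms(f),\qquad\|\nabla\|\ge1/B,\qquad\|\nabla\|_4^2\le B/\sqrt{N_0}.
\]
Choose $C_0>B^4(B+1)$ so large that the failure probability in Lemma~\ref{lem:lin} is at most $\epsilon/2$ for all $Q\ge2C_0$. Assume that both events hold.

Item 1 holds because $\Delta^\star\le B^2\rms(f)$. We also have $\|\nabla\|/Q>Q^{-2}\ge|\Err(\delta)|$ whenever $\|\delta\|\le Q$. So the equality case of \eqref{eq:final} gives item 2, and the inequality gives item 3.

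For item 4, H\"older's inequality gives $\|\nabla\|_1\ge\|\nabla\|^3/\|\nabla\|_4^2\ge\sqrt{N_0}/B^4$. The perturbation $\delta$ in item 4 has Euclidean norm $C_0\le Q$. Hence
\[
\varsigma H_b(f+\delta)\le|H_b(f)|-C_0N_0^{-1/2}\|\nabla\|_1+Q^{-2}\le B-C_0/B^4+1<0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Take $\gamma=10^{-5}$. We can write $H_b(f)=Z\sqrt{\mu_t'}$ with $Z\sim\cN(0,1)$, so that $\Delta^\star=|Z|\sqrt{\mu_t'}/\|\nabla\|$. If $|G|\to\infty$ and $\beta\to0$, then $\mu_t'$ and $\|\nabla\|$ tend to $1$ in probability, by Lemma~\ref{lem:deepgrad}. This proves the limit law.

For general $\beta\le1$, the same lemma gives $B=B(\epsilon)$ such that, for large $|G|$, with probability at least $1-\epsilon/2$ we have $|H_b(f)|\le B$ and $\|\nabla\|\ge1/B$. This proves item 1. By \eqref{eq:mom2} and a union bound,
\[
\Pr\Big[\max_x\|\nabla(x)\|>|G|^{-1/2+1/100}\Big]\le C|G|^{1-q/100}=C/|G|.
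\]
Assume that none of these bad events occurs, and that the conclusion of Lemma~\ref{lem:lindeep} holds. For $|G|\ge C_0(\epsilon)$ this has probability at least $1-\epsilon$.

A gradient step $\delta$ of length at most $|G|^\gamma$ then has $\|\delta(x)\|\le B|G|^{\gamma-1/2+1/100}\le|G|^{-1/2+1/50}$ for all $x$. So Lemma~\ref{lem:lindeep} applies to it, and $|\Err(\delta)|\le|G|^{-1/500}<|G|^{-\gamma}\|\nabla\|$. Item 2 follows from the equality case of \eqref{eq:final}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
By homogeneity we may assume that $\rms(f)=1$. Let $Q=|G|^{1/(4A)}$. Then $f$ is $Q^A$-regular, and condition (a) holds for large $|G|$. Also $\sum_\ell2^{-d_\ell}\to0$. By Theorem~\ref{thm:main}, with probability tending to $1$ the distance differs from $\Delta^\star$ by at most $1/Q$. Since $R\le n^t$ and $\beta\to0$, Theorem~\ref{thm:deep} gives the limit law of $\Delta^\star$.
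\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
By homogeneity we may assume that $\rms(f)=1/2$. Take $C_0$ and $A$ from Theorem~\ref{thm:main}, and let $Q=\max(2C_0,n)$ and $K=Q^A$. Form $\tilde f$ by replacing every entry of $f$ whose absolute value is below $K/\sqrt{|G|}$ with $K/\sqrt{|G|}$. Then $\tilde f$ is $K$-regular and $\|\tilde f-f\|\le2K\sqrt{d_0}$. If $|G|\ge16K^2$, then also $\rms(\tilde f)\le1$.

By Theorem~\ref{thm:main} under (a), with the stated probability a gradient step of length $C_0+1$ from $\tilde f$ changes the label of $\tilde f$. So one of the two endpoints of this step has a label different from that of $f$. Both endpoints lie within distance $2K\sqrt{d_0}+C_0+1$ of $f$.
\end{proof}

\end{document}
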